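# A SHORT PROOF OF STRONG CONVERGENCE FOR A VISCOSITY SCHEME FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Gu proved that a perturbed viscosity scheme in Hilbert space converges strongly to a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem. They assume that such a solution exists, that the bifunction satisfies the standard conditions, and that the parameters obey certain control conditions. We give a short direct proof, with two of the control conditions relaxed. It needs no preliminary bound on the iterates, no asymptotic regularity of the whole sequence, and no auxiliary lemma on real sequences. Their two theorems on a companion scheme are also recovered, under their original parameter conditions.

*Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Key words and phrases.* Viscosity approximation; Equilibrium problem; Nonexpansive mapping; Strong convergence.

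## 1. Introduction

Throughout, $K$ is a nonempty closed convex set in a real Hilbert space $H$. Three mappings are given: a nonexpansive mapping $T\colon K\to K$, a contraction $f\colon H\to H$ with constant $\alpha\in(0,1)$, and an $L$-Lipschitzian mapping $G\colon K\to H$. Thus, on their respective domains,

$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\alpha\|x-y\|,\qquad \|G(x)-G(y)\|\le L\|x-y\|.$$

We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. A bifunction $F\colon K\times K\to\mathbf R$ defines an equilibrium problem, with solution set

$$EP(F)=\{x\in K: F(x,y)\ge0\ \text{ for all } y\in K\}.$$

The aim is to approximate a point of $\Omega=\operatorname{Fix}(T)\cap EP(F)$. The schemes below all pass from an iterate $x_n\in H$ and a parameter $r_n>0$ to the point $u_n$ given by

$$u_n\in K,\qquad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all } y\in K. \tag{1.1}$$

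S. Takahashi and W. Takahashi [14] combined (1.1) with the viscosity method of Moudafi [10], taking

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tu_n .$$

He and Gu [6] studied the following two schemes, which contain a term modelled on the hybrid steepest descent method of Yamada [17]. In both, $x_1\in H$, $\mu>0$ and $\alpha_n,\lambda_n\in[0,1]$.

**Algorithm 1.1.** Fix $\sigma\in(0,1)$. With $u_n$ as in (1.1), set

$$
\begin{aligned}
y_n&=(1-\sigma)x_n+\sigma Tu_n-\alpha_n\lambda_{n+1}\mu G(Tu_n),\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n .
\end{aligned}\tag{1.2}
$$

We require

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\liminf_n r_n>0$;
- (C3) $\lambda_n\to0$.

**Algorithm 1.2.** With $u_n$ as in (1.1), set

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl(Tu_n-\lambda_{n+1}\mu G(Tu_n)\bigr). \tag{1.3}$$

Here we require that $\{\alpha_n\}$ lie in a compact subinterval of $(0,1)$, that $\liminf_n r_n>0$, and that $\sum_n\lambda_n<\infty$.

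The main theorem of [6] is the strong convergence of Algorithm 1.1. It is stated there with the further assumptions $|r_{n+1}-r_n|\to0$, $\sum_n\lambda_n<\infty$ and $G(K)\subset K$. Its proof bounds the iterates, compares consecutive resolvents to obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [13], shows that the residuals vanish, and ends with Xu's lemma [16].

Other routes to theorems of this type are known. Hirstoaga [7] and Aoyama and Kohsaka [1] treat families of quasi-nonexpansive mappings. Aoyama and Toyoda [2] treat strongly nonexpansive sequences in Banach spaces. They bound the Halpern iterates, apply a lemma of Maingé [8] and then that of Xu, and reach the viscosity scheme by a comparison argument. This route can be shortened by merging the two lemmas into one, as Saejung and Yotkaew [12] do (see also [3, Lemma 3.1]). Another known shortcut places the residual, divided by $\alpha_n$, in the remainder term of Xu's lemma. These shorter arguments still consist of a boundedness proof, a recursion for $\|x_n-p\|^2$, where $p$ is the intended limit, a weak compactness argument, and a lemma on real sequences.

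In this paper a single weak compactness argument shows that, for each $\varepsilon>0$ and all large $n$,

$$\|x_{n+1}-p\|\le\max\Bigl\{\varepsilon,\ \Bigl(1-\frac{1-\alpha}{3}\,\alpha_n\Bigr)\|x_n-p\|\Bigr\}.$$

Convergence follows at once. At an index where this estimate fails, we pair the recursion with the unit vector in the direction of $x_{n+1}-p$. The resulting inequality (3.5) shows that, along such indices, the iterates are bounded, their residuals vanish, and they are separated from $\Omega$ by a hyperplane. This can happen only finitely often.

*Remark 1.1.* The idea of examining the indices at which the distance fails to decrease comes from Maingé [8]. Trapping a sequence below a level $\varepsilon$ is a familiar way to prove Xu's lemma; see May [9, Lemma 2.6]. Our contribution is the short argument through (3.5). The relaxed conditions are a by-product, for which we claim no priority. A control condition is removed from a related scheme in [18], and vanishing $r_n$ are treated for another in [19].

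## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Besides Banach's contraction principle, we use the following textbook facts. Bounded sequences in $H$ have weak cluster points. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $K$ are weakly lower semicontinuous. For $x,y\in H$ and $t\in\mathbf R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$\langle x-P_Cx,\,q-P_Cx\rangle\le0\qquad(x\in H,\ q\in C). \tag{2.2}$$

As in [6], the bifunction is always subject to these conditions:

- (A1) $F(x,x)=0$ for $x\in K$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in K$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in K$;
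- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in K$.

Under (A1)–(A4), problem (1.1) has exactly one solution $u_n$ for each $x_n\in H$ and $r_n>0$ [4, 5]. This only ensures that the algorithms are well defined. Our proofs apply to any sequences satisfying the stated relations.

The two lemmas of this section are standard in substance, and we prove them in full. The first joins Minty's argument for equilibrium problems (see [4]) with the description of fixed points as attractive points (see [15]). For $y\in K$, put

$$h_y(q)=\|Ty-q\|^2-\|y-q\|^2 .$$

The terms $\|q\|^2$ cancel, so $h_y$ is a continuous affine function.

**Lemma 2.1.** *A point $q\in K$ belongs to $\Omega$ if and only if*

$$F(y,q)\le0\quad\text{and}\quad h_y(q)\le0\qquad\text{for all } y\in K. \tag{2.3}$$

*In particular, $\Omega$ is closed and convex.*

*Proof.* Points of $\Omega$ satisfy (2.3) by (A2) and the nonexpansiveness of $T$. Conversely, (2.3) with $y=q$ gives $Tq=q$. For $y\in K$, $t\in(0,1)$ and $q_t=ty+(1-t)q$, conditions (A1), (A4) and (2.3) give

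$$0=F(q_t,q_t)\le tF(q_t,y)+(1-t)F(q_t,q)\le tF(q_t,y).$$

Hence $F(q,y)\ge0$ by (A3). Finally, each inequality in (2.3) defines a closed convex subset of $K$. □

**Lemma 2.2.** *Let $p\in\Omega$, and let (1.1) hold for all $n$, with $\liminf_n r_n>0$. Put $z_n=(1-\sigma_n)x_n+\sigma_nTu_n$, where $\{\sigma_n\}$ lies in a compact subinterval of $(0,1)$.*

(i) *For all $n$, $\|u_n-p\|\le\|x_n-p\|$ and $\|z_n-p\|\le\|x_n-p\|$.*

(ii) *Suppose that, along an infinite set $J$ of indices, $\{x_n\}$ is bounded and $\|x_n-p\|-\|z_n-p\|\to0$. Then $u_n-x_n\to0$ and $z_n-x_n\to0$ along $J$, and all weak cluster points of $\{x_n\}_{n\in J}$ lie in $\Omega$.*

*Proof.* Since $F(u_n,p)\le0$, taking $y=p$ in (1.1) gives $\langle p-u_n,u_n-x_n\rangle\ge0$. Therefore

$$\|Tu_n-p\|^2\le\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2,$$

and (2.1) yields

$$\|z_n-p\|^2\le\|x_n-p\|^2-\sigma_n\|x_n-u_n\|^2-\sigma_n(1-\sigma_n)\|x_n-Tu_n\|^2 .$$

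This proves (i). In case (ii) it also shows that $u_n-x_n\to0$ and $Tu_n-x_n\to0$ along $J$, and so $z_n-x_n\to0$ along $J$.

Let $x_n\rightharpoonup q$ along a subsequence of $J$. Along it $u_n\rightharpoonup q$, so $q\in K$. For $y\in K$, conditions (A2) and (1.1) and the nonexpansiveness of $T$ give

$$
\begin{aligned}
F(y,u_n)&\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\to0,\\
h_y(u_n)&\le\bigl(\|y-u_n\|+\|Tu_n-u_n\|\bigr)^2-\|y-u_n\|^2\to0 .
\end{aligned}
$$

By weak lower semicontinuity, $q$ satisfies (2.3). □

## 3. Main results

We begin with the strong convergence theorem, which contains [6, Theorem 3.1].

**Theorem 3.1.** *Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. Assume that $T\colon K\to K$ is nonexpansive, $f\colon H\to H$ is a contraction with constant $\alpha\in(0,1)$, $G\colon K\to H$ is $L$-Lipschitzian, $F$ satisfies (A1)–(A4), and $\Omega=\operatorname{Fix}(T)\cap EP(F)\ne\emptyset$. Then, under (C1)–(C3), the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 1.1 converge strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

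*Proof.* By Lemma 2.1, $P_\Omega f$ is a well-defined contraction of $H$. Let $p$ be its fixed point and put $w=f(p)-p$. By (2.2),

$$\langle w,q-p\rangle\le0\qquad\text{for all } q\in\Omega. \tag{3.1}$$

Fix $\varepsilon>0$, and put $c=(1-\alpha)/3$ and $t_n=\max\{\varepsilon,\|x_n-p\|\}$.

First, we rewrite the scheme. With $z_n=(1-\sigma)x_n+\sigma Tu_n$, formula (1.2) reads

$$x_{n+1}-p=(1-\alpha_n)(z_n-p)+\alpha_n(w+e_n), \tag{3.2}$$

where $e_n=f(x_n)-f(p)-(1-\alpha_n)\lambda_{n+1}\mu G(Tu_n)$. Lemma 2.2(i) gives $\|G(Tu_n)\|\le(L+\|G(p)\|/\varepsilon)\,t_n$. Since $\lambda_n\to0$, for all large $n$ we have

$$\|e_n\|\le(\alpha+c)t_n=(1-2c)t_n . \tag{3.3}$$

Second, we claim that for all large $n$,

$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-p\|\}. \tag{3.4}$$

Suppose that (3.4) fails on an infinite set $J$, on which we may assume (3.3). For $n\in J$ we then have $\|x_{n+1}-p\|=t_{n+1}>(1-c\alpha_n)t_n$. The inner product of (3.2) with the unit vector $v_n=(x_{n+1}-p)/t_{n+1}$ gives

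$$(1-c\alpha_n)t_n<(1-\alpha_n)\|z_n-p\|+\alpha_n\langle w,v_n\rangle+(1-2c)\alpha_nt_n,$$

that is,

$$(1-\alpha_n)\bigl(t_n-\|z_n-p\|\bigr)+c\,\alpha_nt_n<\alpha_n\langle w,v_n\rangle. \tag{3.5}$$

Both terms on the left are nonnegative, because $\|z_n-p\|\le\|x_n-p\|\le t_n$. So each is smaller than the right side, and in particular $\alpha_n>0$. As $\alpha_n\to0$, we obtain, along $J$,

$$c\,t_n<\langle w,v_n\rangle\le\|w\|\qquad\text{and}\qquad\|x_n-p\|-\|z_n-p\|\to0 .$$

Thus $\{x_n\}$ and $\{e_n\}$ are bounded along $J$. By Lemma 2.2(ii), $z_n\rightharpoonup q$ along a subsequence of $J$, for some $q\in\Omega$. By (3.2), $x_{n+1}\rightharpoonup q$ along the same subsequence. But

$$\langle w,x_{n+1}-p\rangle=t_{n+1}\langle w,v_n\rangle>c\,t_nt_{n+1}\ge c\varepsilon^2\qquad(n\in J).$$

Hence $\langle w,q-p\rangle\ge c\varepsilon^2$, contrary to (3.1). So (3.4) holds from some index $N$ on.

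Finally, iterating (3.4) gives

$$\|x_{n+1}-p\|\le\max\Bigl\{\varepsilon,\ \|x_N-p\|\prod_{k=N}^n(1-c\alpha_k)\Bigr\}\qquad(n\ge N).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to p$, and Lemma 2.2(i) gives $u_n\to p$. □

For completeness, we also derive [6, Theorems 3.2 and 3.3] from Lemma 2.2. The reasoning here is the usual quasi-Fejér argument, with the uniqueness step of Opial [11].

**Theorem 3.2.** *Let $K$, $T$, $G$, $F$ be as in Theorem 3.1, with $\Omega\neq\emptyset$. Under the conditions of Algorithm 1.2, its sequences $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Omega$.*

*Proof.* We use Lemma 2.2 with $\sigma_n=1-\alpha_n$, and put $\delta_n=\|x_{n+1}-z_n\|$. Fix $p_0\in\Omega$, and let $b_n=1+\|x_n-p_0\|$ and $M=\mu(L+\|G(p_0)\|)$. By (1.3) and Lemma 2.2(i),

$$\delta_n\le M\lambda_{n+1}b_n,\qquad b_{n+1}\le b_n+\delta_n\le(1+M\lambda_{n+1})b_n .$$

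Since $\sum_n\lambda_n<\infty$, the sequence $\{x_n\}$ is bounded and $\sum_n\delta_n<\infty$. Put $\rho_n=\sum_{k\ge n}\delta_k$. For every $p\in\Omega$,

$$\|x_{n+1}-p\|+\rho_{n+1}\le\|z_n-p\|+\rho_n\le\|x_n-p\|+\rho_n . \tag{3.6}$$

So $\|x_n-p\|$ and $\|z_n-p\|$ converge to a common limit. By Lemma 2.2(ii), $u_n-x_n\to0$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$. If $q$ and $q'$ are two of them, then

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $\Omega$, and $\{u_n\}$ has the same weak limit. □

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $\Omega$ exactly when $\liminf_n d(x_n,\Omega)=0$.*

*Proof.* Necessity is clear. For sufficiency, let $q\in\Omega$ be the weak limit of $\{x_n\}$. By (3.6), for all $p\in\Omega$ and all $n$,

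$$\|q-p\|\le\lim_m\|x_m-p\|\le\|x_n-p\|+\rho_n .$$

The triangle inequality and an infimum over $p$ give $\|x_n-q\|\le2d(x_n,\Omega)+\rho_n$. Thus $\lim_n\|x_n-q\|$, which exists by (3.6), equals $0$. Lemma 2.2(i) then gives $u_n\to q$. □

## References

[1] K. Aoyama and F. Kohsaka. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.*, 2014:17, 2014.

[2] K. Aoyama and M. Toyoda. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757, 2018.

[3] P. Barros, V. Guigues, R. Behling, and L.-R. Santos. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.

[4] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, 63:123–145, 1994.

[5] P. L. Combettes and S. A. Hirstoaga. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.*, 6:117–136, 2005.

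[6] Z. He and F. Gu. New iterative schemes for equilibrium problems and fixed point problems of nonexpansive mapping. *Acta Math. Acad. Paedagog. Nyházi.*, 27:105–117, 2011.

[7] S. A. Hirstoaga. Iterative selection methods for common fixed point problems. *J. Math. Anal. Appl.*, 324:1020–1035, 2006.

[8] P.-E. Maingé. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.*, 16:899–912, 2008.

[9] R. May. Viscosity approximation method for a variational problem. arXiv:2209.10202, 2022.

[10] A. Moudafi. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.*, 241:46–55, 2000.

[11] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73:591–597, 1967.

[12] S. Saejung and P. Yotkaew. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.*, 75:742–750, 2012.

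[13] T. Suzuki. Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces. *Fixed Point Theory Appl.*, 2005(1):103–123, 2005.

[14] S. Takahashi and W. Takahashi. Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. *J. Math. Anal. Appl.*, 331:506–515, 2007.

[15] W. Takahashi and Y. Takeuchi. Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. *J. Nonlinear Convex Anal.*, 12:399–406, 2011.

[16] H.-K. Xu. Iterative algorithms for nonlinear operators. *J. London Math. Soc. (2)*, 66:240–256, 2002.

[17] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 473–504. North-Holland, Amsterdam, 2001.

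[18] H. Zhang and F. Wang. An iterative method with norm convergence for a class of generalized equilibrium problems. *J. Appl. Math.*, Art. ID 647524, 2013.

[19] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations.* Preprint, arXiv:2612.09454, 2026.
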